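# Sharp learning complexity of gradient descent and conjugate gradient algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of the gradient descent (GD) and conjugate gradient (CG) iterations can be selected from sample instances. Taking the sum of the distances from the iterates to the optimum as the cost, Jiao, Liu and Chen gave sample bounds of $\tilde O(H^3/\epsilon^2)$ for GD and $\tilde O(H^4/\epsilon^2)$ for CG, where $H$ bounds the number of iterations. We determine the sample complexity up to constant factors on both sides of a sharp threshold. It is of order $H^2/\epsilon^2$ when all candidate parameters lie below the threshold at which the iteration can cycle on a smooth convex function. It is of order $H^3/\epsilon^2$ when some candidate lies above it. For step size $\rho$, conjugate parameter $\eta\ge0$ and smoothness $L$, the threshold is the line $\rho L+2\eta=2$. The dichotomy also covers $\eta<0$, the classical sign of momentum.

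## 1 Introduction

Gradient descent (GD) moves against the gradient by an amount set by a step size. Conjugate gradient (CG) methods (Hestenes and Stiefel 1952) also use the previous direction, weighted by a conjugate parameter. As in Jiao, Liu and Chen (2025), CG here means the version in which both parameters stay constant during a run, which is the heavy-ball recursion of Polyak (1964). When many related problems must be solved, the parameters can be tuned on a sample of them. *We ask how large this sample has to be.*

Gupta and Roughgarden (2017) formulated this as a statistical learning problem. For smooth convex objectives on which each step shrinks the distance to the optimum by a factor $1-\beta$, they obtained a bound of $\tilde O(H^3/\epsilon^2)$ for the iteration count of GD. The horizon $H$ equals $1/\beta$ up to a logarithmic factor, and we identify the two in informal statements. Jiao, Liu and Chen (2025) introduced the sum-of-distances cost and stated the bounds $\tilde O(H^3/\epsilon^2)$ for GD and $\tilde O(H^4/\epsilon^2)$ for CG. Sharma (2025) proved $\tilde O(H^3/\epsilon^2)$ for tuning step size and momentum together, for the iteration count on piecewise-polynomial objectives. Sharma (2026) gave capacity lower bounds for GD on possibly discontinuous piecewise-quadratic objectives. *These results leave the correct exponent for CG on smooth convex problems undetermined.*

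The answer depends on the dynamics of the recursion. Lessard, Recht and Packard (2016) found a heavy-ball cycle on a strongly convex function, and Goujaud, Taylor and Dieuleveut (2023) studied such cycles systematically. Fotopoulos et al. (2026) and Pasechnyuk-Vilensky and Takáč (2026) give spectral descriptions of cycling and convergence in the strongly convex case. In control theory, stability is certified by the multipliers of Zames and Falb (1968). Their duality and exactness were studied by Zhang, Carrasco and Heath (2020) and by Kharitenko and Scherer (2022). Our Lemmas 1 and 2 adapt these ideas and serve only as tools.

Our contributions are the following.

1. Below the cycling threshold, $O(\beta^{-2}\epsilon^{-2}\log(1/\delta))$ samples suffice. This replaces $H^4$ by $H^2$ for CG and $H^3$ by $H^2$ for GD. Up to a constant, it is the price of estimating the mean cost of a single algorithm.
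2. For every parameter box, $O(\beta^{-2}\epsilon^{-2}(\beta^{-1}+\log(1/\delta)))$ samples suffice. This part is elementary.
3. Both bounds are optimal. The first is matched for every box, and the second for every box that crosses the threshold. Cycles thus govern the sample complexity even though all runs on all admissible instances converge linearly.
4. The stopping tolerance creates an additive error that no sample size can remove in general.

Section 2 recalls the learning framework. Section 3 treats the cost function and GD, Section 4 treats CG, and Section 5 concludes. Proofs are in the appendix.

## 2 Background of learning complexity

The model of Gupta and Roughgarden (2017) has a set of instances $\Pi$, an unknown distribution $\mathcal D$ on $\Pi$, algorithms indexed by $\theta\in\mathcal P$, and a cost $c(\theta,x)$. The *error* of $\theta$ is $\mathbf E_{\mathcal D}\,c(\theta,x)-\inf_{\theta'}\mathbf E_{\mathcal D}\,c(\theta',x)$.

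**Definition 1 (Sample complexity).** A learner $(\epsilon,\delta)$-learns the optimal algorithm from $m$ samples if, for every $\mathcal D$, its output on $m$ independent instances has error at most $\epsilon$ with probability at least $1-\delta$. The least $m$ for which such a learner exists is $m^*(\epsilon,\delta)$.

We use Dudley's entropy integral together with the bounded differences inequality.

**Theorem 1 (Uniform convergence; see Wainwright 2019, Chapters 4 and 5).** Let $\mathcal H$ be a class of functions with values in $[0,B]$, and let $N(u)$ be its covering number at radius $uB$ in the supremum norm. For an absolute constant $K$, with probability at least $1-\delta$,
$$\sup_{\phi\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\phi(x_i)-\mathbf E\phi\Big|\le\frac{KB}{\sqrt m}\Big(\int_0^1\sqrt{\ln N(u)}\,du+\sqrt{\ln(2/\delta)}\Big).$$

From now on, $K$ and $\kappa$ denote large and small positive constants that may change between occurrences. In the theorems they depend only on $L$ and the parameter box, as do the constants in $\asymp$. They never depend on $\beta,\nu,Z,\epsilon,\delta$ or the dimension.

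## 3 Learning complexity of gradient descent algorithm

### 3.1 The cost function and the stopping tolerance

An instance is a pair $x=(f,z_0)$ in any finite dimension. GD sets $z_{t+1}=z_t-\rho\nabla f(z_t)$ and stops at the first time $M$ with $\|\nabla f(z_M)\|\le\nu$. We keep the assumptions of the earlier work.

**Assumption 1.**

1. $f$ is convex and $L$-smooth, with minimum $f(0)=0$.
2. $\nu<\|z_0\|\le Z$.
3. $\rho\in[\rho_l,\rho_u]$, where $0<\rho_l<\rho_u$.
4. For a given $\beta\in(0,1)$, $\|z-\rho\nabla f(z)\|\le(1-\beta)\|z\|$ for all $z$ and all such $\rho$.

The horizon is $H=\ln(\nu/LZ)/\ln(1-\beta)$. The cost of Jiao, Liu and Chen, and its analogue for the unstopped run, are
$$c(\theta,x)=\sum_{t=1}^M\|z_t\|,\qquad \bar c(\theta,x)=\sum_{t=1}^\infty\|z_t\|\le\frac Z\beta .$$
Condition 4 gives $\rho_l\|\nabla f(z)\|\ge\beta\|z\|$. Hence
$$0\le\bar c-c\le\frac{\|z_M\|}{\beta}\le C_\nu:=\frac{\rho_l\nu}{\beta^2}.\tag{1}$$
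Our guarantees have error $C_\nu+\epsilon$. Theorem 5 of Jiao, Liu and Chen asserts error $C+\epsilon$ for every $C>0$. For fixed $\nu$ this cannot hold, because $c$ jumps when $M$ changes.

**Theorem 2 (Error caused by the stopping rule).** Let $L=Z=1$, $\beta=1/3$, $0<\nu\le1/10$ and $[\rho_l,\rho_u]=[3/2,\,3/2+\nu/100]$, so that $C_\nu=13.5\,\nu$. Then $m^*(\nu/5,1/2)=\infty$ for GD.

### 3.2 Learning complexity above the tolerance

The next result is the case $\eta_l=\eta_u=0$ of Theorem 5 below.

**Theorem 3 (Learning complexity of GD).** In the range of $\beta,\epsilon,\delta$ given in Theorem 5,
$$m^*\asymp\frac{Z^2}{\beta^2\epsilon^2}\ln\frac1\delta\ \text{ if }\rho_uL<2,\qquad m^*\asymp\frac{Z^2}{\beta^2\epsilon^2}\Big(\frac1\beta+\ln\frac1\delta\Big)\ \text{ if }\rho_uL>2.$$

## 4 Learning complexity of conjugate gradient algorithm

CG with parameter $\theta=(\rho,\eta)$ starts from $z_{-1}=z_0$ and iterates
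$$z_{t+1}=z_t-\rho\nabla f(z_t)-\eta(z_t-z_{t-1}).\tag{2}$$
The stopping rule and the costs are as before. Jiao, Liu and Chen take $\eta>0$, and we allow both signs.

**Assumption 2.** Assumption 1 holds, and $\mathcal P=[\rho_l,\rho_u]\times[\eta_l,\eta_u]$ with $-1<\eta_l\le\eta_u<1$. For every $\theta\in\mathcal P$, the unstopped run satisfies $\|z_{t+1}\|\le(1-\beta)\|z_t\|$ for all $t\ge0$.

Appendix B compares this with the original wording. The set $\Pi$ consists of all instances satisfying Assumption 2, and (1) remains valid.

**Definition 2 (Cycling threshold).** Let $\tau(\eta)$ be the infimum of the values of $\rho L$ for which (2) has a nonconstant periodic solution on some convex $L$-smooth function of finitely many variables. No initial or contraction condition is imposed here. The box $\mathcal P$ is *subcritical* if $\rho L<\tau(\eta)$ at all its points. It is *supercritical* if $\rho L>\tau(\eta)$ at some point.

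Rescaling $f$ shows that only the product $\rho L$ matters. Thus cycles exist whenever $\rho L>\tau(\eta)$.

**Lemma 1 (Value of the threshold).** For $-1\le u<-\eta$, let $\Xi(u)=\dfrac{(1-u)(1+\eta^2+2\eta u)}{-\eta-u}$. Then
$$\min_u\Xi(u)\le\tau(\eta)\le\min_{N\ge2:\ \cos(2\pi/N)<-\eta}\Xi\big(\cos(2\pi/N)\big).$$
For $\eta\ge2-\sqrt5$, both sides equal $2(1-\eta)$. For smaller $\eta$, the left side equals $(1+\eta)(\sqrt{1-\eta}+\sqrt{-2\eta})^2$.

Write $g_t=\nabla f(z_t)$, $v_t=z_t-z_{t-1}$ and $h=\rho/(1+\eta)$. Convexity and smoothness give
$$f(z_{t+k})-f(z_t)\ge Q_k(t):=\langle g_t,z_{t+k}-z_t\rangle+\tfrac1{2L}\|g_{t+k}-g_t\|^2.\tag{3}$$
Since $\rho g_t=-v_{t+1}-\eta v_t$, the quantity $Q_k(t)$ is a fixed linear combination of inner products of $v_{t-|k|},\dots,v_{t+|k|+1}$. Substituting $v_t=e^{i\omega t}\in\mathbb R^2$ gives $\rho Q_k=R_k(\omega)$, where
$$R_k(\omega)=W(\omega)(1-\cos k\omega)-\frac{1+\eta}2\sin k\omega\,\cot\frac\omega2,\qquad W(\omega)=\frac{1+\eta^2+2\eta\cos\omega}{\rho L}-\frac{1-\eta}2 .$$
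This is an even trigonometric polynomial with $R_k(0)=-(1+\eta)k$. For square-summable $v$, Parseval's identity reads
$$\rho\sum_{t\in\mathbb Z}Q_k(t)=\frac1{2\pi}\int_{-\pi}^{\pi}R_k(\omega)\|\hat v(\omega)\|^2d\omega.\tag{4}$$

**Lemma 2 (Two multipliers).** If $\rho L<\tau(\eta)$, there are finitely supported weights $b_k,b_k'\ge0$, $k\in\mathbb Z$, such that:

1. $\sum_kb_kR_k$ is strictly positive;
2. $\sum_kkb_k'=0$, and the trigonometric polynomial $\sum_kb_k'R_k/(1-\cos\omega)$ is strictly positive.

In the remaining lemmas we rescale so that $Z=1$.

**Lemma 3 (Decay of first and second differences).** If $\mathcal P$ is subcritical, every run satisfies, for $T\ge1$,
$$V_T:=\sum_{t\ge T}\|v_t\|^2\le\frac KT,\qquad A_T:=\sum_{t\ge T}\|v_{t+1}-v_t\|^2\le\frac K{T^2}.$$

The earlier error estimates for CG grow exponentially over the whole horizon. Lemma 3 lets us compare each run with a gradient flow from time $T$ onward, so that only the first $T$ steps can amplify a change of parameter.

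**Lemma 4 (Iteration error estimation, uniformly in time).** Let $\mathcal P$ be subcritical, and let $z_t,z_t'$ be the runs of $\theta,\theta'$ on one instance. For every $T\ge1$,
$$\sup_{t\ge0}\|z_t-z_t'\|\le K^T\|\theta-\theta'\|+KT^{-3/4}.$$

Because $3/4>1/2$, the entropy integral is then bounded independently of $\beta$.

**Theorem 4 (Generalization guarantees for CG).** Let $\epsilon>0$ and $\delta\in(0,1)$. A minimizer of the empirical mean of $\bar c$ over $\mathcal P$ will $(C_\nu+\epsilon,\delta)$-learn the optimal algorithm for $c$ in either of the following cases:

1. $m\ge KZ^2\beta^{-2}\epsilon^{-2}\big(\beta^{-1}+\ln(2/\delta)\big)$;
2. $\mathcal P$ is subcritical and $m\ge KZ^2\beta^{-2}\epsilon^{-2}\ln(2/\delta)$.

The comparison here is with the whole box. Theorem 9 of Jiao, Liu and Chen compares with a finite grid $\mathcal N$. For a grid, Hoeffding's inequality applied to $\bar c-c$ shows that empirical minimization of $c$ has error $\epsilon$ after $K\min\{C_\nu,Z/\beta\}^2\epsilon^{-2}\ln(2|\mathcal N|/\delta)$ additional samples.

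The lower bounds use two kinds of instances. The first kind confines the good parameters to a prescribed region. Neighborhoods and balls are taken within $\mathcal P$.

**Lemma 5 (Anchoring distributions).** Let $S\subset\mathcal P$ have one or two points, let $U\supset S$ be open, and let $\varepsilon>0$. There are $\gamma\in(0,1]$ and an open set $V$ with $S\subset V\subset U$ such that the following holds for all small $\beta$. Some finitely supported distribution on $\Pi$ has a mean cost $\mathbf E\,\bar c(\theta,x)$ that is at most $\varepsilon\gamma/\beta$ on $V$, at least $\gamma/\beta$ outside $U$, and $K\beta^{-2}$-Lipschitz in $\theta$.

The second kind reads digits of the step size, and uses a cycle to turn one digit into a cost difference of order $1/\beta$. A clock coordinate and an expanding map also appear in the lower bounds of Sharma (2026). Here the objective must in addition be smooth and convex, and every parameter in the box must give a contracting run.

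**Lemma 6 (Shattering above the threshold).** Let $\theta^*\in\mathcal P$ satisfy $\rho^*<\rho_u$ and $\rho^*L>\tau(\eta^*)$. There is a neighborhood $U$ of $\theta^*$ with the following property. For all small $\beta$ there are an integer $d\ge\kappa/\beta$, instances $x_{i,\pm}\in\Pi$ for $1\le i\le d$, numbers $\Gamma_0\le1/\beta$ and $\Delta\ge\kappa/\beta$, and a ball $U_0\subset U$ about $\theta^*$ of radius at most $e^{-\kappa/\beta}$, such that:

1. On $U\setminus U_0$, $\bar c(\theta,x_{i,\pm})\ge\Gamma_0-\Delta/8$.
2. On $U_0$, $\bar c(\theta,x_{i,\pm})$ is within $e^{-\kappa/\beta}$ of $\Gamma_0-\Delta_{i,\pm}(\theta)$, for some numbers with $\Delta_{i,\pm}(\theta)\le\Delta$ and $\Delta_{i,+}(\theta)\Delta_{i,-}(\theta)=0$.
3. For each $b\in\{+,-\}^d$, some $\theta_b\in U_0$ has $\Delta_{i,b_i}(\theta_b)=\Delta$ for all $i$.

These lemmas lead to the main result.

**Theorem 5 (Learning complexity of CG).** Fix $L$ and $\mathcal P$. There is $\kappa>0$ such that, whenever $\beta\le\kappa$, $\delta\le1/8$ and $\max\{2C_\nu,Ze^{-\kappa/\beta}\}\le\epsilon\le\kappa Z/\beta$,
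$$m^*(\epsilon,\delta)\asymp\begin{cases}\dfrac{Z^2}{\beta^2\epsilon^2}\,\ln\dfrac1\delta&\text{if $\mathcal P$ is subcritical},\\[3mm]\dfrac{Z^2}{\beta^2\epsilon^2}\Big(\dfrac1\beta+\ln\dfrac1\delta\Big)&\text{if $\mathcal P$ is supercritical}.\end{cases}$$
If $\eta_l\ge2-\sqrt5$, and in particular if $\eta_l\ge0$, the two cases are $\rho_uL+2\eta_u<2$ and $\rho_uL+2\eta_u>2$.

## 5 Conclusion

Under the sum-of-distances cost, GD and CG need about $H^2/\epsilon^2$ samples below the cycling threshold and about $H^3/\epsilon^2$ above it. For a box that touches the threshold without crossing it, our proofs only place the complexity between these rates. We have no closed form for $\tau(\eta)$ when $\eta<2-\sqrt5$, and we have not tracked the constants near the threshold. The cubic lower bound uses dimension $O(1/\beta)$, and we leave its validity in fixed dimension open.

## References

- Brezis, H. 1973. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
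- Fotopoulos, K.; Helcig, M.; Deck, K.; and Alsbach, J. 2026. Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104.
- Goujaud, B.; Taylor, A.; and Dieuleveut, A. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Gupta, R.; and Roughgarden, T. 2017. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.* 46(3).
- Hestenes, M.; and Stiefel, E. 1952. Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.* 49.
- Jiao, X.; Liu, J.; and Chen, Z. 2025. Learning complexity of gradient descent and conjugate gradient algorithms. *AAAI*. arXiv:2412.13473.
- Kharitenko, A.; and Scherer, C. 2022. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.
- Lessard, L.; Recht, B.; and Packard, A. 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.
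- Nochetto, R.; Savaré, G.; and Verdi, C. 2000. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53.
- Pasechnyuk-Vilensky, D.; and Takáč, M. 2026. Two answers on heavy-ball dynamics. arXiv:2610.09912.
- Polyak, B. 1964. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
- Sharma, D. 2025. Gradient descent with provably tuned learning-rate schedules. arXiv:2512.05084.
- Sharma, D. 2026. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
- Taylor, A.; Hendrickx, J.; and Glineur, F. 2017. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161.
- Tsybakov, A. 2009. *Introduction to Nonparametric Estimation*. Springer.
- Wainwright, M. 2019. *High-Dimensional Statistics*. Cambridge University Press.
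- Zames, G.; and Falb, P. 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.
- Zhang, J.; Carrasco, J.; and Heath, W. 2020. Duality bounds for discrete-time Zames–Falb multipliers. arXiv:2008.11975.

# Appendix

## A Notation table

| Symbol | Meaning |
|---|---|
| $\theta=(\rho,\eta)$, $\mathcal P$ | Parameter and parameter box |
| $h$ | Effective step size $\rho/(1+\eta)$ |
| $c$, $\bar c$, $C_\nu$ | Stopped cost, unstopped cost, bound on their difference |
| $g_t$, $v_t$ | $\nabla f(z_t)$ and $z_t-z_{t-1}$ |
| $Q_k$, $R_k$ | The quadratic form in (3) and its symbol |
| $\tau(\eta)$ | Cycling threshold |

Throughout the appendix $Z=1$. This is achieved by replacing $f$ with $f(Z\,\cdot)/Z^2$ and dividing $z_0$, $\nu$ and $\epsilon$ by $Z$.

## B Details of Assumption 2

Jiao, Liu and Chen require $\|z-\rho\nabla f(z)-\eta(z-z')\|\le(1-\beta)\|z\|$ for pairs $(z,z')=(z_n,z_{n-1})$. For $\eta\ne0$ this cannot hold for arbitrary pairs of points, as $z=0\ne z'$ shows. We impose it on consecutive iterates, which is how they use it, and on pairs $z=z'$, which is their GD assumption. Our upper bounds use the second requirement only through (1). Our lower-bound instances satisfy both.

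## C Proof of Theorem 2

For a nonempty finite set $S\subset[\rho_l,\rho_u]$, put $j(\rho)=\operatorname{dist}(\rho,S)/100$. In dimension one, let $z_0=1$, let $f'(z)=z$ for $z\ge0$, and let
$$f'(1-\rho)=\frac{1-\rho-\nu-j(\rho)}{\rho}\qquad(\rho_l\le\rho\le\rho_u).$$
Extend $f'$ continuously, keeping $f'(z)/z$ constant on each remaining negative interval. All slopes of $f'$ lie in $(0,1]$, and $f'(z)/z\in[0.6,1]$. So Assumption 1 holds.

The run has $z_1=1-\rho$ and $z_2=\nu+j(\rho)$. If $\rho\in S$, it stops there, with cost in $[\frac12+\nu,\frac12+1.01\nu]$. Otherwise it continues to $z_3=(1-\rho)z_2$, and the cost is at least $\frac12+1.5\nu$.

Choose $\rho^\circ$ uniformly from a grid of $n$ points. Let the random instance be given by a set $S$ containing $\rho^\circ$ and each other grid point independently with probability $1/2$. Every $\rho\ne\rho^\circ$ then has error at least $0.24\nu$. Given $m$ samples, $\rho^\circ$ is uniform on their intersection, which has $1+\mathrm{Bin}(n-1,2^{-m})$ points. The success probability of any learner therefore tends to zero as $n\to\infty$. ∎

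## D Proof of Lemma 1

We first record a criterion.

**(Cyc)** *Suppose a nonzero measure $P\ge0$ on $\{2\pi j/N:1\le j<N\}$ satisfies $\int R_k\,dP\le0$ for all $k\in\mathbb Z$. Then $\tau(\eta)\le\rho L$.*

To see this, set $z_t=\big(\sqrt{P(\omega)}\,e^{i\omega t}/(1-e^{-i\omega})\big)_\omega$ and $g_t=-(v_{t+1}+\eta v_t)/\rho$. Then $\rho Q_k(t)=\int R_k\,dP\le0$. Finitely many triples (point, gradient, value) come from a convex $L$-smooth function exactly when every pair satisfies (3) (Taylor, Hendrickx and Glineur 2017, Theorem 4). Taking all values equal to zero gives a function on which $z_t$ is a cycle.

With $u=\cos\omega$,
$$R_{-1}=\frac{(1-u)(1+\eta^2+2\eta u)}{\rho L}+\eta+u .$$
This is positive everywhere if $\rho L<\min\Xi$. Summing (3) with $k=-1$ over a period, and using the periodic form of (4), then forces $v\equiv0$. This proves the lower bound.

If $\omega=2\pi/N$ and $\rho L=\Xi(\cos\omega)$, then $R_{-1}(\omega)=0$. Hence $W(\omega)=-\frac{1+\eta}2\cot^2\frac\omega2$, and
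$$R_k(\omega)=-(1+\eta)\frac{\cos(\pi/N)}{\sin^2(\pi/N)}\,\sin\frac{k\pi}N\,\sin\frac{(k+1)\pi}N\le0 .$$
Now (Cyc) gives the upper bound. These are the roots-of-unity cycles of Goujaud, Taylor and Dieuleveut (2023).

Finally, put $y=-\eta-u\in(0,1-\eta]$. Then
$$\Xi=\frac{(1+\eta)^2(1-\eta)}y-2\eta y+(1+\eta)(1-3\eta).$$
This decreases on the whole interval exactly when $1+4\eta-\eta^2\ge0$, that is, when $\eta\ge2-\sqrt5$. The minimum is then $\Xi(-1)=2(1-\eta)$, which corresponds to $N=2$. Otherwise the minimum is interior and has the stated value. ∎

## E Proof of Lemma 2

**Part 1.** Suppose no such weights exist. Separate the cone generated by the $R_k$ from the open cone of positive functions in $C[0,\pi]$. This gives a probability measure $P$ with $\int R_k\,dP\le0$ for all $k$.

Increase $L$ slightly, keeping $\rho L<\tau(\eta)$. This lowers $W$ everywhere by at least some $\varepsilon>0$. With the new $W$, define
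$$a_k=\int\cos k\omega\,dP,\qquad U_k=-\int W\cos k\omega\,dP,\qquad S_k=\frac{1+\eta}2\sum_{j=1}^k(a_{j-1}+a_j).$$
Here $U_k$ is a fixed linear combination of $a_{k-1},a_k,a_{k+1}$. Since $\sin k\omega\cot\frac\omega2=\sum_{j=1}^k(\cos(j-1)\omega+\cos j\omega)$,
$$\Sigma_k^\pm:=-\int R_{\pm k}\,dP=U_0-U_k\pm S_k\ge\varepsilon(1-a_k)\qquad(k\ge0).$$
Thus $S_k$ is bounded, and so are the partial sums of $(a_k)$ and $(U_k)$. In particular $P(\{0\})$, which is the Cesàro limit of $a_k$, is zero. If $a_N=1$ for some $N\ge1$, then (Cyc) applies to $P$, a contradiction. So $a_k<1$ for all $k\ge1$.

Replace $a_k$ by $\tilde a_k=(1-|k|/n)_+a_k$. These are the Fourier coefficients of a nonnegative trigonometric polynomial $p$, the Fejér mean of the symmetrization of $P$. Let $k'=\min(k,n)$. Summation by parts and the bounded partial sums give, uniformly in $k\ge0$,
$$\tilde S_k=\Big(1-\frac{k'}n\Big)S_k+\frac1n\sum_{j=0}^{k'-1}S_j+O\Big(\frac1n\Big),\qquad\tilde U_k=\Big(1-\frac{k'}n\Big)U_k+O\Big(\frac1n\Big).$$
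Consequently
$$\tilde\Sigma^\pm_k=\Big(1-\frac{k'}n\Big)\Sigma_k^\pm+\frac1n\sum_{j=0}^{k'-1}\Sigma_j^\pm+O\Big(\frac1n\Big)\ge\varepsilon\Big(1-\frac{k'}n\Big)(1-a_k)+\frac{\varepsilon k'-O(1)}n .$$
The last fraction is at least $1/n$ once $k'$ exceeds a constant. For the finitely many smaller $k\ge1$, the first term dominates when $n$ is large. Fix such an $n$, so that $\inf_{k\ge1}\tilde\Sigma_k^\pm>0$.

For large $N$, put mass $p(2\pi j/N)/N$ at $2\pi j/N$ for $1\le j<N$. The cosine moments of this measure are $\tilde a_k-p(0)/N$ for $|k|\le N/2+1$. So for $0\le k\le N/2$, the difference $\tilde U_0-\tilde U_k$ is unchanged. Since $\tilde S_n=(1+\eta)p(0)/2$, the sum $\tilde S_k$ becomes $\tilde S_k-(2k/N)\tilde S_n$.

For $k<n$ this change tends to zero as $N\to\infty$. For $n\le k\le N/2$ we have $\tilde S_k=\tilde S_n$, so the absolute value does not increase. At these frequencies $R_k$ is $N$-periodic in $k$. Hence (Cyc) applies, a contradiction.

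**Part 2.** Let $R=\sum b_kR_k>0$, and for large $n$ set
$$\tilde R=R+\frac{R(0)}{(1+\eta)n}R_n .$$
Then $\tilde R(0)=0$, so its weights satisfy $\sum kb_k'=0$. On $(0,\pi]$,
$$1-\frac{\sin n\omega\cot(\omega/2)}{2n}\ge1-\frac{|\sin n\omega|}{n\omega}\ge\frac17\min(1,n^2\omega^2).$$
Also $|W|(1-\cos n\omega)\le K\min(1,n^2\omega^2)$ and $R(\omega)-R(0)\ge-K\omega^2$. For large $n$ it follows that
$$\tilde R(\omega)\ge\frac{R(0)}8\min(1,n^2\omega^2)-K\omega^2 .$$
Thus $\tilde R\ge\omega^2$ on an interval $[0,\omega_0]$ that does not depend on $n$. On $[\omega_0,\pi]$, $\tilde R\to R>0$ uniformly. ∎

## F Proof of Lemma 3

Weights chosen at one parameter remain valid nearby, because the condition $\sum kb_k'=0$ does not involve $\theta$ and both polynomials vary continuously. By compactness, finitely many sets of weights serve all of $\mathcal P$, with uniform positive lower bounds.

Let $n$ be a constant large compared with their supports. For $T\ge n$, put $e_T=\sum_{|t-T|\le n}\|v_t\|^2$. Write $f_t=f(z_t)$. Since $|f_{t+1}-f_t|\le(\|g_t\|+\|g_{t+1}\|)\|v_{t+1}\|$, every $k$ in the supports satisfies
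$$\sum_{t\ge T}(f_{t+k}-f_t)=-kf_T+O(e_T).$$
Moreover, $\sum_{t\ge T}Q_k(t)$ differs by $O(e_T)$ from the two-sided sum for the truncated sequence $v_t\mathbf 1_{t\ge T}$. Sum (3) over $t\ge T$ with each set of weights and apply (4). This gives
$$V_T\le K(f_T+e_T),\qquad A_T\le Ke_T.\tag{5}$$
Taking $T=n$ shows $V_0\le K$.

Let $\tilde z_t=z_t-\frac\eta{1+\eta}v_t$. Then $\tilde z_{t+1}=\tilde z_t-hg_t$. Because $\langle g_t,z_t\rangle\ge f_t$,
$$\|\tilde z_{t+1}\|^2\le\|\tilde z_t\|^2-2hf_t+K(\|v_t\|^2+\|v_{t+1}\|^2).$$
Hence $\sum_tf_t\le K$. Summing the first inequality of (5) gives $\sum_TV_T\le K$, and monotonicity gives $V_T\le K/T$.

Averaging the second inequality of (5) over $[T/2,T]$ gives $A_T\le KV_{\lfloor T/2\rfloor-n}/T\le K/T^2$ for large $T$. Bounded values of $T$ are absorbed into $K$. ∎

## G Proof of Lemma 4

For two runs in the unit ball on the same $L$-smooth function with minimizer $0$, let
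$$D_t=\|z_t-z_t'\|+\|z_{t-1}-z_{t-1}'\|+\|\theta-\theta'\|.$$
Directly from (2), for any box,
$$D_{t+1}\le KD_t.\tag{6}$$
This handles $t\le T$. We may assume that $T$ exceeds a large constant.

For later times we use an a posteriori estimate in the style of Nochetto, Savaré and Verdi (2000). Interpolate $\tilde z_t$ linearly, so that $\frac d{du}\tilde z(u)=-hg_t$ for $u\in(t,t+1)$. Let $X$ solve $\dot X=-\nabla f(X)$ with $X(0)=\tilde z_T$. Put
$$B_t(y)=f(y)-f(z_t)-\langle g_t,y-z_t\rangle .$$
Adding the convexity inequalities at $z_t$ and at $X$ gives $\langle y-X,\nabla f(X)-g_t\rangle\le B_t(y)$. Therefore
$$\frac d{du}\,\frac12\big\|\tilde z(u)-X(h(u-T))\big\|^2\le hB_t(\tilde z(u)).\tag{7}$$

Fix an integer $n\ge1+\max_{\mathcal P}|\eta|/(1+\eta)$, and set
$$a_t=\sum_{|j-t|\le n}\|v_{j+1}-v_j\|,\qquad b_t=\sum_{|j-t|\le n+1}\|v_j\|.$$
For $u\in[t,t+1]$ we have $\tilde z(u)=z_t+\vartheta v_t+O(a_t)$ with $|\vartheta|\le n$. Also $z_{t\pm n}=z_t\pm nv_t+O(a_t)$. So $\tilde z(u)$ is within $Ka_t$ of a point $y$ on one of the segments $[z_t,z_{t\pm n}]$. By convexity,
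$$B_t(y)\le B_t(z_{t\pm n})\le\langle g_{t\pm n}-g_t,\,z_{t\pm n}-z_t\rangle\le Ka_tb_t .$$
Since $B_t$ is nonnegative and $L$-smooth, and $a_t\le2b_t$,
$$B_t(\tilde z(u))\le2B_t(y)+L\|\tilde z(u)-y\|^2\le Ka_tb_t .$$

Lemma 3 and Cauchy–Schwarz give $\sum_{t\ge T}a_tb_t\le KT^{-3/2}$. Telescoping gives $\|v_t\|^2\le\sum_{j\ge t}a_jb_j$. Integrating (7), we obtain
$$\|z_t-X(h(t-T))\|\le KT^{-3/4}\qquad(t\ge T).$$
The same holds for $z_t'$ with its own flow $X'$ and effective step $h'$.

The gradient flow of a convex function is nonexpansive and satisfies $\|\dot X(u)\|\le\|X(0)\|/u$ (Brezis 1973). The latter holds because $u^2\|\dot X\|^2+2uf(X)+\|X\|^2$ is nonincreasing. Hence, for all $u\ge0$,
$$\|X(hu)-X'(h'u)\|\le\|\tilde z_T-\tilde z_T'\|+\|\tilde z_T\|\,|\ln(h/h')|\le K^T\|\theta-\theta'\|.$$
The triangle inequality completes the proof. ∎

## H Proof of Theorem 4

We apply Theorem 1 to $\{\bar c(\theta,\cdot)\}$ with $B=1/\beta$. By (6),
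$$|\bar c(\theta,x)-\bar c(\theta',x)|\le K^T\|\theta-\theta'\|+2(1-\beta)^T/\beta .$$
In particular $\bar c$ is continuous in $\theta$, so an empirical minimizer exists. Take $T=\lceil\beta^{-1}\ln(4/u)\rceil$ and a grid of mesh $uK^{-T}/2$. Then $\ln N(u)\le K\beta^{-1}\ln(4/u)$, and the entropy integral is at most $K\beta^{-1/2}$.

In the subcritical case, let $\varepsilon=\sup_t\|z_t-z_t'\|$. Then
$$|\bar c(\theta,x)-\bar c(\theta',x)|\le\sum_{t\ge1}\varepsilon^{8/9}\big(2(1-\beta)^t\big)^{1/9}\le K\varepsilon^{8/9}/\beta .$$
By Lemma 4, a grid of mesh $K^{-T}T^{-3/4}$ gives a cover of radius $KT^{-2/3}/\beta$, and the logarithm of its size is $O(T)$. So $\ln N(u)\le Ku^{-3/2}$, and the entropy integral is at most $K$.

In both cases the uniform deviation is at most $\epsilon/2$ with probability $1-\delta$. The empirical minimizer then has error at most $\epsilon$ for $\bar c$, and at most $C_\nu+\epsilon$ for $c$ by (1). ∎

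## I A common form for the hard instances

Consider the scalar recursion with a small curvature $\lambda>0$ and forces $e_t$:
$$y_{t+1}=y_t-\rho(\lambda y_t+e_t)-\eta(y_t-y_{t-1}).$$
The following facts hold uniformly on $\mathcal P$, with constants depending only on $\mathcal P$.

**(F1)** The characteristic roots are $r_1=1-h\lambda+O(\lambda^2)$ and $r_2=-\eta/r_1$, and $|r_2|\le1-\kappa$. The response to a unit force or a unit initial state is $O((1-h\lambda/2)^t)$. Also
$$y_{t+1}-r_1y_t=r_2(y_t-r_1y_{t-1})-\rho e_t .$$

**(F2)** If $y_{-1}=y_0$, then $y_t-y_{t+1}=\rho\sum_{j=0}^t(-\eta)^j(\lambda y_{t-j}+e_{t-j})$. For summable forces, summing over $t$ gives $\lambda\sum_{t\ge0}y_t=y_0/h-\sum_te_t$.

**(F3)** If $y_{-1}=y_0>0$ and $|e_t|\le\kappa\lambda|y_t|$ with $\kappa$ small, then $y_t>0$ and $\kappa\lambda y_t\le y_t-y_{t+1}\le K\lambda y_t$.

Fact (F3) follows by induction. The induction hypothesis gives $1\le y_{t-j}/y_t\le(1-K\lambda)^{-j}$. So the sum in (F2) is $\lambda y_t\big[\sum_{j\le t}(-\eta)^j+O(\lambda+\kappa)\big]$, and these partial sums lie in $[1-|\eta|,(1-|\eta|)^{-1}]$.

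Put $\mu=8\beta/\rho_l$. Our instances have a scalar *clock* $s$, a scalar *slow coordinate* $a$, and a possibly empty vector $u$ of *registers*:
$$f(s,a,u)=\frac\alpha2s^2+\frac\mu2a^2+\frac12\langle u,\Lambda u\rangle+\psi(s,a,u).\tag{8}$$
Here $\Lambda$ is diagonal with entries in $\{\lambda,2\lambda\}$, $\lambda$ is a small constant, and $\alpha\le\kappa\lambda$.

**Lemma 7 (Contraction and cost).** Let $0<\sigma\le1/4$, $s_0=1/2$, $0\le a_0\le\sigma/2$, $\|u_0\|\le\xi\sqrt\alpha$ and $\mu\le\xi\alpha$. On $\{s\le1/2,\ |a|\le\sigma\}$, suppose that $\nabla\psi=0$ for $s\le\sigma$, and that
$$|\partial_s\psi|,\ |\partial_a\psi|\le K\xi\alpha,\qquad\|\nabla_u\psi\|\le K\xi\sqrt\alpha .$$
Let $\xi$ be small in terms of $K$, $\lambda$ and a lower bound on $\sigma$. Then, for every $\theta\in\mathcal P$, the clock obeys (F3), $|a_t|\le\sigma$, $\|z_{t+1}\|\le(1-\beta)\|z_t\|$, and
$$\bar c=\frac1\mu\Big|\frac{a_0}h-\sum_t\partial_a\psi(z_t)\Big|+O(1/\alpha).\tag{9}$$

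*Proof.* While $|a_t|\le\sigma$, fact (F3) applies to the clock. So $\psi$ acts for $O(1/\alpha)$ steps, and the total absolute force on $a$ is $O(\xi)$. The unforced $a_t$ stays in $[0,a_0]$. By (F1) and induction, $|a_t|\le\sigma$ for all $t$.

Forces occur only when $s_j\ge\sigma$, and $s_j\le(1-K\alpha)^{-(t-j)}s_t$ for $j\le t$. Hence (F1) gives
$$\|u_t\|=O(\xi\sqrt\alpha\,s_t),\qquad a_{t+1}=r_1a_t+O(\xi\alpha s_t^2),$$
where $0<r_1\le1-h\mu/2\le1-2\beta$. Therefore
$$\|z_{t+1}\|^2\le\big(1-\kappa\alpha+O(\xi\alpha)\big)s_t^2+(1-2\beta)a_t^2\le(1-\beta)^2\|z_t\|^2 .$$

Next, $\sum_t(s_t+\|u_t\|)=O(1/\alpha)$. After a time $T=O(1/\alpha)$, we have $a_t=Ar_1^{t-T}+A'r_2^{t-T}$ with $A,A'=O(1)$. Thus $\sum|a_t|=|\sum a_t|+O(1/\alpha)$, and (F2) gives (9). ∎

We also need one comparison. If two such runs are governed only by the quadratic part of (8) from time $t$ on, then
$$\sum_{j\ge t}\|z_j-z_j'\|\le K\beta^{-2}D_t.\tag{10}$$
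Indeed, their difference obeys the linear recursion with total force $O(\|\theta-\theta'\|/\beta)$, and the responses in (F1) sum to $O(1/\beta)$.

## J Proof of Lemma 5

Use no registers, and fix a small constant $\alpha$. Let $\bar s_t(\theta)$ be the unforced clock. Given a smooth $\phi$ with compact support in $(0,\infty)$, choose $\sigma$ so that $\phi$ vanishes on $(-\infty,2\sigma]$. Let $\phi_\pm$ vanish there too, with $\phi_\pm''=\max(\pm\phi',0)$. These functions are convex, and $\phi_+'-\phi_-'=\phi$. Take $a_0=0$ and
$$\psi=\xi\big[\phi_+(s+a)+\phi_-(s-a)\big].$$
For small $\xi$, $f$ is $\mu$-strongly convex and $2\alpha$-smooth, where $2\alpha\le\min(L,1/\rho_u)$. This gives condition 4 of Assumption 1, and Lemma 7 gives contraction of the runs.

The term $\psi$ acts for a bounded number of steps, during which $s_t=\bar s_t+O(\xi)$ and $a_t=O(\xi)$. By (9),
$$\bar c=\frac\xi\mu\big(\Phi_\phi(\theta)+O(\xi)\big)+O(1),\qquad\Phi_\phi(\theta)=\Big|\sum_t\phi(\bar s_t(\theta))\Big| .$$
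The function $\Phi_\phi$ is continuous. By (6) and (10), $\bar c$ is $K\beta^{-2}$-Lipschitz.

The sets $\{\bar s_t(\theta):t\ge0\}$ are discrete in $(0,\infty)$, and all contain $1/2$. They differ for different $\theta$, since the clock decreases strictly and $\bar s_1,\bar s_2$ determine $\theta$.

The indicators of three distinct sets with a common point are linearly independent. Indeed, in a linear relation the common point forces the coefficients to sum to zero. A point lying in some but not all of the sets then forces one coefficient to vanish, and distinctness forces the other two to vanish.

So for each $\theta\notin S$, some $\Phi_\phi$ vanishes on $S$ but not at $\theta$. By compactness and scaling, a finite average $\Phi$ of such functions vanishes on $S$ and is at least $2$ outside $U$. Take the uniform distribution on the corresponding instances, with a common small $\xi$. The lemma holds with $V=U\cap\{\Phi<\varepsilon/2\}$ and $\gamma=\xi\rho_l/8$. ∎

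## K Proof of Lemma 6

The instance passes the vector $\theta-\theta^*$ along a chain of registers. It first checks that this vector is exponentially small and then extracts one digit. If the digit has the required sign, a last register is placed on a cycle, and this pushes the slow coordinate toward zero.

Choose $L_0<L_1<L$ with $\rho^*L_0>\tau(\eta^*)$. Take $\lambda$ small, with $L_1+3\lambda\le L$ and $8\rho_u\lambda\le1$. A *potential* is a smooth compactly supported function whose Hessian lies between $-\frac\lambda2I$ and $(L_1+\frac\lambda2)I$. All cutoffs are smooth with values in $[0,1]$. The symbol $\chi$ denotes a cutoff equal to $1$ on the unit ball and $0$ outside the ball of radius $2$.

### Step 1: two consequences of a cycle

For small $\lambda$, we claim that the following exist in some $\mathbb R^D$.

**(a)** A potential $\psi_0$ that vanishes near $0$ and has Hessian in $[-\lambda/4,L_1+\lambda/4]$, together with a periodic solution $\bar y_t\ne0$ of (2) at $\theta^*$ for $\frac\lambda2\|y\|^2+\psi_0(y)$. Near each $\bar y_t$, $\psi_0$ is affine.

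**(b)** Symmetric matrices $0\preceq B_t\preceq L_1I$ and an unbounded solution of
$$\hat y_{t+1}=\hat y_t-\rho^*(\lambda I+B_t)\hat y_t-\eta^*(\hat y_t-\hat y_{t-1})\quad(t\ge1),\qquad\hat y_0=0 .$$

The symmetrization and the polyhedral construction below follow ideas of Goujaud, Taylor and Dieuleveut (2023). Take a cycle $(z_t)$ at $\theta^*$, of minimal period $N$, on a convex $L_0$-smooth function. Then $\bar y_t=(z_t,\dots,z_{t+N-1})$ is a cycle for the direct sum of $N$ copies of that function. Let $\bar g_t$ be its gradients. The function value, $\|\bar g_t\|$ and $\langle\bar g_t,\bar y_t\rangle$ do not depend on $t$, and the $\bar g_t$ sum to zero over a period.

The $N$ gradients are distinct. If $\bar g_t=\bar g_{t+j}$, then $d_i=z_{i+j}-z_i$ satisfies $d_{i+1}-d_i=-\eta^*(d_i-d_{i-1})$. Being periodic with mean zero, it vanishes, so $N$ divides $j$.

By (3), $\langle\bar g_t-\bar g_j,\bar y_t\rangle\ge\|\bar g_t-\bar g_j\|^2/(2L_0)$. Also $\langle\bar g_t-\bar g_j,\bar g_t\rangle=\frac12\|\bar g_t-\bar g_j\|^2$. This gives the first inequality below, and summing it over $j$ gives the second:
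$$\langle\bar g_t-\bar g_j,\ \bar y_t-\bar g_t/L_1\rangle>0\quad(j\not\equiv t),\qquad\langle\bar g_t,\ \bar y_t-\bar g_t/L_1\rangle>0.\tag{11}$$
For small $\lambda$, both remain true with $\tilde g_t=\bar g_t-\lambda\bar y_t$ in place of $\bar g_t$.

For a small $\varepsilon>0$, consider the Moreau envelope
$$y\mapsto\min_{y'}\Big\{\max\big(0,\ \max_j\langle\tilde g_j,y'\rangle-\varepsilon\big)+\frac{L_1}2\|y-y'\|^2\Big\}.$$
It is convex, Lipschitz, $L_1$-smooth, and zero near $0$. By (11), it is affine near $\bar y_t$ with gradient $\tilde g_t$. Mollify it on a small scale and multiply by $\chi(y/R)$. The terms of the Hessian that involve derivatives of the cutoff are $O(1/R)$, so a large $R$ gives (a).

For $\varepsilon'>0$, the sequence $(1+\varepsilon')^t\bar y_t$ satisfies the recursion in (b) provided $B_t\bar y_t=g_t'$, where $g_t'$ is periodic and tends to $\tilde g_t$ as $\varepsilon'\to0$. By (11), for small $\varepsilon'$ the matrices $B_t=g_t'g_t'^{\top}/\langle g_t',\bar y_t\rangle$ lie between $0$ and $L_1I$. This unbounded solution is the sum of a solution vanishing at time $0$ and one vanishing at time $1$. One of them is unbounded, and a time shift gives (b).

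### Step 2: a list of potentials

Register values in this step are measured in a unit $w_0$, fixed in Step 3. Let $d=\lceil1/\alpha\rceil$ and $J=J_0d$, where $J_0$ is a large integer constant.

The first register $u^0\in\mathbb R^2$ has curvatures $\lambda,2\lambda$ and starts at $(1,1)$. At time $2$ its coordinates are $1-\rho(2-\eta)\lambda'+\rho^2\lambda'^2$ for $\lambda'\in\{\lambda,2\lambda\}$. These determine $\theta$ smoothly. So there are a smooth map $q(u^0)$ and a compactly supported cutoff $G(u^0)$ that equal $\theta-\theta^*$ and $1$ at these points.

All other registers have curvature $\lambda$ and start at zero. For $1\le j\le J+d$, register $u^j$ lies in $(\mathbb R^D)^3$. It *holds* $q\in\mathbb R^2$ if it equals
$$\zeta\otimes(1,q):=(\zeta,\,q_1\zeta,\,q_2\zeta)$$
for some $\zeta\in\mathbb R^D$, possibly zero. For $u=(u_0,u_1,u_2)$ with $u_0\ne0$, put
$$q(u)=\big(\langle u_1,u_0\rangle,\langle u_2,u_0\rangle\big)/\|u_0\|^2 .$$
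Let the *gate* $G(u)$ be a cutoff compactly supported in $\{u_0\ne0,\ \|q(u)\|<2\}$. We require $G=1$ at $\zeta\otimes(1,q)$ whenever $\frac12\le\|\zeta\|\le2$ and $\|q\|\le1$.

For the instance $x_{i,\pm}$, set
$$F_j(q)=\begin{cases}2q,&j\le J,\\(\sin4\pi q_1,\,0),&J<j\le J+i,\\q,&J+i<j\le J+d.\end{cases}$$
Let $q^0=\theta-\theta^*$ and $q^j=F_j(q^{j-1})$. Round $j$ consists of one *writing* potential,
$$-\frac{G(u^{j-1})\,\chi(u^j)}{\rho^*\|\hat y_n\|}\,\big\langle\hat y_1\otimes\big(1,F_j(q(u^{j-1}))\big),\,u^j\big\rangle,$$
followed by $n-1$ *amplifying* potentials,
$$\frac12\,\chi\Big(\frac{\ln(1+\|u^j\|^2)}R\Big)\sum_{l=0}^2\langle u^j_l,B_tu^j_l\rangle,\qquad t=1,\dots,n-1 .$$

Only finitely many types of writing function occur. By (b), we can fix $n$ with $\|\hat y_n\|$ so large that all are potentials. The cutoff terms in the amplifying Hessians are $O(1/R)$. Fix $R$ so large that these functions are potentials too, and that their cutoff equals $1$ on a ball large enough to contain the register during its round.

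Suppose a round is executed at $\theta^*$, one potential per step, with gate value $1$. Then it produces $(\hat y_n/\|\hat y_n\|)\otimes(1,q^j)$ at the start of the next round.

Number these potentials $\Psi_2,\dots,\Psi_{T-1}$, where $T=2+(J+d)n$. Add a last register $(o,y)\in\mathbb R\times\mathbb R^D$ and two more potentials:
$$\Psi_T=-\frac{\varsigma_1}{\rho^*}\,E(u^{J+d})\,\chi(o,y)\,\big(o+\varsigma_2\langle\bar y_0,y\rangle\big),\qquad\Psi_{T+1}=\varsigma_2\,\tilde\chi(o,y)\,\langle e,y\rangle .$$
Here $E(u)=E^*G(u)\chi_+(\pm q_1(u))$, where the cutoff $\chi_+$ is $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. The number $E^*\in[0,1]$ is fixed in Step 4. The compactly supported cutoff $\tilde\chi$ is $1$ near $(\varsigma_1,0)$ and $0$ near the origin.

Choose $e$ so that, at $\theta^*$ and with $E=1$, these two steps give $y_{T+1}=\varsigma_1\varsigma_2\bar y_0$ and $y_{T+2}=\varsigma_1\varsigma_2\bar y_1$. This $e$ does not depend on $\varsigma_2$. Both functions are potentials when $\varsigma_1$, and then $\varsigma_2$, is small.

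### Step 3: the objective and its admissibility

The remaining constants are chosen in this order: $J_0$ large, $\xi$ small, the ratio $\alpha/\mu$ large, and $U$ small. Then $\beta$ is taken small.

Let $s_t^*$ be the unforced clock at $\theta^*$. Put $\sigma=s^*_{T+2}/8$ and $a_0=\sigma/2$. Since $T=O(1/\alpha)$, fact (F3) bounds $\sigma$ below independently of $\xi$ and $\alpha$. Choose $r=\kappa\alpha\sigma$ so that any clock obeying (F3) moves more than $4r$ per step while $s\ge\sigma$. The *windows* $|s-s_t^*|\le2r$, for $2\le t\le T+2$, are disjoint, and such a clock visits each at most once.

Define
$$w(s)=\xi\alpha^{3/2}\ln\big(1+e^{\xi(6\sigma-s)/\alpha}\big),\qquad w_0=\frac{w(8\sigma)}{\varsigma_1\varsigma_2}.$$
For $s\ge\sigma$ and $\alpha\le\xi$, direct differentiation gives
$$w+|w'|\le K\xi^2\sqrt\alpha,\qquad w|w''|\le\xi^4\alpha,\qquad|w'|/w\le\xi/\alpha.\tag{12}$$
Also $w\ge\xi^2\sigma\sqrt\alpha$ for $s\le5\sigma$, and $w\le e^{-\xi\sigma/\alpha}$ for $s\ge7\sigma$.

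Let $\chi_0(s)$ be $1$ on $[2\sigma,8\sigma+r]$ and $0$ outside $[\sigma,8\sigma+2r]$, with transitions on the scales $\sigma$ and $r$. Let $\chi_1$ be a compactly supported cutoff that is $0$ near $0$ and $1$ near each $\bar y_t$. Fix $\varsigma_3>0$ so that $\psi_0\pm\varsigma_3\chi_1$ are potentials. The objective is (8) with
$$\psi=\sum_{t=2}^{T+1}\chi\Big(\frac{s-s_t^*}r\Big)w_0^2\,\Psi_t\Big(\frac u{w_0}\Big)+\chi_0(s)\,w(s)^2\Big[\psi_0\Big(\frac y{w(s)}\Big)+\varsigma_3\sin\Big(a\sqrt{\frac\mu\alpha}\Big)\chi_1\Big(\frac y{w(s)}\Big)\Big].$$

At each $s$, at most one term is active. So the register block of $\nabla^2f$ lies between $\frac\lambda2I$ and $(L-\frac\lambda2)I$.

In the variables $(\sqrt\alpha\,s,\sqrt\mu\,a,u)$, the other Hessian blocks of $\psi$ are $O(\xi)$, and its gradient is $O(\xi\sqrt\alpha)$. For $s\ge7\sigma$ this holds because $w$ and $w_0$ are exponentially small. For $s\le7\sigma$ it follows from (12) and the estimates
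$$\psi=O(w^2),\qquad\nabla_y\psi=O(w),\qquad\partial_s\nabla_y\psi=O(w+|w'|),\qquad\partial_s\psi,\ \partial_s^2\psi=O(w^2+w'^2+w|w''|),$$
in which each derivative in $a$ contributes a further factor $\sqrt{\mu/\alpha}$. Hence $0\preceq\nabla^2f\preceq\operatorname{diag}(2\alpha,2\mu,LI)\preceq LI$, and Lemma 7 applies.

It remains to check condition 4 of Assumption 1. Let $Q=\operatorname{diag}(\alpha,\mu,\Lambda)$. Since $\nabla\psi=0$ for $s\le\sigma$, we have $\|Q^{-1/2}\nabla\psi(z)\|\le\frac14\|Q^{1/2}z\|$ for all $z$. With $\rho\|Q\|\le\frac14$, this gives
$$\|z-\rho\nabla f(z)\|^2\le\|z\|^2-\Big(\frac32-\frac{25}{64}\Big)\rho\|Q^{1/2}z\|^2\le(1-\beta)^2\|z\|^2 .$$
Thus $x_{i,\pm}\in\Pi$.

### Step 4: the cycle lowers the cost

Define a reference run at $\theta^*$ by keeping only the variables $(s,a,o,y)$, dropping $\Psi_2,\dots,\Psi_{T-1}$, and replacing $E(u^{J+d})$ by a constant $E\in[0,1]$. Lemma 7 applies to this run. Its cost $\Gamma(E)$ is continuous in $E$ and does not depend on $i$ or the sign. Let $E^*$ minimize $\Gamma$, and put
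$$\Gamma_0=\Gamma(0)\le1/\beta,\qquad\Delta=\Gamma(0)-\Gamma(E^*).$$
When $E=0$, the last register stays zero and $\partial_a\psi=0$ along the run.

When $E=1$, consider the deviation $y_t/w(s_t)-\bar y_{t-T-1}$. By (12) and (F3), $w(s_{t+1})/w(s_t)=1+O(\xi)$. So the deviation is $O(\xi)$ at times $T+1$ and $T+2$. While it is small and $s_t\ge2\sigma$, the function $\psi_0$ is affine and $\chi_1$ is constant near the current point. The deviation then obeys the linear recursion with curvature $\lambda$ and forces $O(\xi)$. By (F1) and induction, it remains $O(\xi)$ as long as $s_t\ge2\sigma$.

At least $\kappa/\alpha$ steps have $s_t\in[2\sigma,5\sigma]$, and each of them has $\partial_a\psi\ge\kappa\xi^4\sqrt{\alpha\mu}$. At all times $\partial_a\psi\ge0$, and the total is at most $K\xi^4<a_0/h$. So (9) gives
$$\Delta\ge\Gamma(0)-\Gamma(1)\ge\frac{\kappa\xi^4}{\sqrt{\alpha\mu}}-\frac K\alpha .$$
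Choose the constant $\alpha/\mu$ so large that $\Delta\ge1/\alpha$ and the error term in (9) is at most $\Delta/32$. Then $\Delta\ge\kappa/\beta$ and $d\ge\kappa/\beta$.

### Step 5: parameters in $U\setminus U_0$

Let $U_0$ be the closed ball of radius $2^{1-J}$ about $\theta^*$. Choose $U$ so small that the unforced clock satisfies $|s_2(\theta)-s_2^*|\le K\alpha\|\theta-\theta^*\|\le r$ on $U$. Then the first window is visited at time $2$, and $q^0$ is read correctly.

Later windows may be missed, or entered where their cutoff is below $1$. Even so, register $j$ holds $q^j$ whenever it is read. This follows by induction on $j$. The register is zero until its writing window. The writing force is a multiple of $\hat y_1\otimes(1,q^j)$. The recursion and the amplifying forces preserve the subspace $\mathbb R^D\otimes(1,q^j)$.

Outside $U_0$ we have $\|q^J\|>2$, so the gate on register $J$ is zero. All later registers then stay zero, and $\partial_a\psi=0$ along the run. By (9),
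$$\bar c\ge\Gamma_0-\frac{a_0}\mu\Big|\frac1{h(\theta)}-\frac1{h(\theta^*)}\Big|-\frac\Delta{16}\ge\Gamma_0-\frac\Delta8,$$
after shrinking $U$ independently of $\beta$. This is property 1.

### Step 6: parameters in $U_0$

By (F1), the unforced clock and slow coordinate differ from those at $\theta^*$ by $O(2^{-J}/\beta)$, which is less than $r$. By induction, for $2\le t\le T+1$ the run is at time $t$ in the part of window $t$ where the cutoff equals $1$. There $\psi$ exerts no force on $s$ or $a$.

Let $E_{i,\pm}(\theta)\in[0,E^*]$ be the value of $E(u^{J+d})$ at time $T$. The runs on $x_{i,+}$ and $x_{i,-}$ agree until then, so $E_{i,+}E_{i,-}=0$.

Compare $(s,a,o,y)$ with the reference run for $E=E_{i,\pm}(\theta)$.

- Up to time $T+2$, the two differ by $O(2^{-J}/\beta)$.
- The last term of $\psi$ then acts for at most $K/\alpha$ steps, during which (6) applies. The constants in both statements are independent of $J_0$. So a large $J_0$ keeps the difference below $e^{-1/\alpha}$.
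- After that, (10) applies.

The other registers contribute $O(Tw_0)$ to the cost. Hence $|\bar c(\theta,x_{i,\pm})-\Gamma(E_{i,\pm}(\theta))|\le e^{-\kappa/\beta}$. Property 2 follows with $\Delta_{i,\pm}=\Gamma_0-\Gamma(E_{i,\pm})$.

The map $q\mapsto\sin4\pi q$ sends each of the intervals $\pm[\frac12,1]$ onto $[-1,1]$. Given $b$, choose preimages backward to find $q\in[\frac12,1]$ whose $i$-th iterate lies in $b_i[\frac12,1]$ for every $i\le d$. Put $\theta_b=\theta^*+(2^{-J}q,0)$, which lies in $U_0$ because $\rho^*<\rho_u$.

At $\theta_b$ every $q^j$ has norm at most $1$. By induction, each round ends with $\|\zeta\|=1+O(2^{-J})$, so every gate equals $1$. Thus $E_{i,b_i}(\theta_b)=E^*$, which is property 3. ∎

## L Proof of Theorem 5

The upper bounds follow from Theorem 4 with $\epsilon/2$ in place of $\epsilon$. The last sentence of the theorem follows from Lemma 1.

For the lower bounds, (1) shows that error $\epsilon$ for $c$ implies error at most $2\epsilon$ for $\bar c$, so we work with $\bar c$. The assumed range forces $\nu<1/2\le\|z_0\|$ for the instances above. We use the standard two-point and Assouad inequalities (Tsybakov 2009, Chapter 2).

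**The term $\ln(1/\delta)$, for every box.** Take $\theta_1\ne\theta_2$ with disjoint neighborhoods. Lemma 5 with $\varepsilon=1/2$ gives distributions $\mathcal G_j$, constants $\gamma_j$ and sets $V_j\ni\theta_j$ for $j=1,2$. Apply it again with $S=\{\theta_1,\theta_2\}$, $U=V_1\cup V_2$ and $\varepsilon=\min(\gamma_1,\gamma_2)/16$, obtaining $\mathcal G_0$ and $\gamma_0$. Put $p=\gamma_0/4$ and
$$\mathcal D_u=(1-p)\mathcal G_0+p\big(u\,\mathcal G_1+(1-u)\mathcal G_2\big),\qquad0\le u\le1 .$$
The mean cost is at most $2p/\beta$ at $\theta_1$ and $\theta_2$. It is at least $3p/\beta$ outside $V_1\cup V_2$.

Let $I(u)$ be the infimum of the mean cost on $V_2$ minus its infimum on $V_1$. The function $I$ is $2/\beta$-Lipschitz and increases at rate at least $p(\gamma_1+\gamma_2)/(2\beta)$. Moreover, $I(0)\le-p\gamma_2/(4\beta)$ and $I(1)\ge p\gamma_1/(4\beta)$. So $I$ vanishes at some $u^*\in[\kappa,1-\kappa]$.

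For $u=u^*\pm K\beta\epsilon$, the $2\epsilon$-optimal parameters lie in $V_1$ and $V_2$ respectively. A learner therefore distinguishes these two distributions with error probability at most $\delta$ under each. Their Kullback–Leibler divergence is $O(\beta^2\epsilon^2)$. The two-point inequality $2\delta\ge\frac12e^{-m\,\mathrm{KL}}$ gives $m\ge\kappa\beta^{-2}\epsilon^{-2}\ln(1/\delta)$.

**The term $1/\beta$, for a supercritical box.** Choose $\theta^*$ as in Lemma 6, lowering $\rho^*$ slightly if it equals $\rho_u$. Apply Lemma 5 to $\{\theta^*\}$ and $U$, with a constant $\varepsilon\le\beta\Delta/32$. This gives $\mathcal G$ and $\gamma$. Put $p=\gamma/4$ and $\vartheta=32\epsilon/(p\Delta)$. In the assumed range, $\vartheta\le1/2$.

For $b\in\{\pm1\}^d$, let $\mathcal D_b$ give weight $1-p$ to $\mathcal G$ and weight $p(1\pm b_i\vartheta)/(2d)$ to $x_{i,\pm}$. Let $g\le p\Delta/8$ be the contribution of $\mathcal G$ to the mean cost at $\theta^*$, and put
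$$c^*=g+p\Big(\Gamma_0-\frac{1+\vartheta}2\Delta\Big).$$
On $U_0$, the error in property 2 and the variation of the mean cost under $\mathcal G$ total at most $\epsilon$, because $\epsilon\ge e^{-\kappa/\beta}$. So $\theta_b$ has mean cost at most $c^*+\epsilon$. For a general $\theta$ there are three cases.

- Outside $U$, the mean cost is at least $3p/\beta\ge c^*+p\Delta/4$.
- On $U\setminus U_0$, it is at least $p(\Gamma_0-\Delta/8)\ge c^*+p\Delta/4$.
- On $U_0$, choose signs $\hat b_i(\theta)$ with $\Delta_{i,-\hat b_i}(\theta)=0$. The mean cost is then at least $c^*-\epsilon+32\epsilon\,|\{i:\hat b_i\ne b_i\}|/d$.

Since $p\Delta/4\ge16\epsilon$, every $2\epsilon$-optimal parameter lies in $U_0$ and determines $b$ with at most $d/8$ mistakes. A learner with $\delta\le1/8$ therefore estimates $b$ with an expected fraction of mistakes at most $1/4$.

Changing one sign of $b$ changes $\mathcal D_b$ by Kullback–Leibler divergence $O(\vartheta^2/d)$. By Assouad's inequality, for some $b$ the expected fraction of mistakes is at least $\frac12\big(1-\sqrt{Km\vartheta^2/d}\big)$. Hence
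$$m\ge\frac{\kappa d}{\vartheta^2}\ge\frac{\kappa}{\beta^3\epsilon^2}.$$
The larger of the two lower bounds is at least half their sum. Restoring $Z$ completes the proof. ∎
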